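# A UNIFORM ENVELOPE THEOREM FOR OPTIMIZATION WITH DEVIATION, RISK, REGRET, AND ERROR MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelope theorem of Grechuk and Zabarankin expands the optimal value of a convex problem along one fixed perturbation of its random parameters. This work determines when the expansion is uniform over a bounded, possibly noncompact, set of perturbations. The problems have finitely many decision variables and constraints, a nonempty compact solution set, a Slater point, and convex functionals that are continuous at the optimal payoffs. The expansion is uniform if all iterated directional derivatives of the functionals are uniform limits. Conversely, a functional without this property yields a counterexample after a linear functional is subtracted from it. For law-invariant functionals on $\mathcal L^p$, $1\le p<\infty$, the expansion is uniform over every set of perturbations with uniformly integrable $p$th powers. On an atomless probability space, no other bounded set works for all such problems. For standard deviation, lower semideviation, mean absolute deviation, and conditional value-at-risk, the expansion is uniform over the unit ball of $\mathcal L^2$, with no density or uniqueness assumption.

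**Key words.** Envelope theorem, sensitivity analysis, law invariance, deviation measure, risk measure, Fréchet directional derivative.

**AMS subject classifications.** 90C31, 49J50, 91G70

## 1. Introduction

The random variables (r.v.'s) that enter a portfolio problem or a regression model are known only approximately. What should be asked about the resulting error depends on how much is known about the perturbation:

- *Its direction is known.* This is the case in a stress test with a prescribed scenario, and a directional derivative is enough.
- *Its direction changes with its size.* If continuously distributed returns are rounded to a grid of mesh $t$, the normalized rounding error oscillates faster and faster as $t\to0$ and has no limit in norm.
- *Only its size is known.* Then one estimate has to serve a whole ball of directions.

A common form of the problems in question is

$$v(\boldsymbol\xi)=\min_{\mathbf x\in X_0}\mathcal F_0(\boldsymbol\xi^\top\mathbf x)\quad\text{subject to}\quad \mathcal F_j(\boldsymbol\xi^\top\mathbf x)\le C_j,\quad j=1,\dots,k, \tag{1}$$

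where $X_0\subseteq\mathbb R^n$ is closed and convex, $\boldsymbol\xi$ is a random vector, and the $\mathcal F_j$ are convex functionals, such as measures of deviation, risk, regret, and error [19]. For finite, lower semicontinuous, positively homogeneous $\mathcal F_j$ on $\mathcal L^2$, Grechuk & Zabarankin [10, Theorem 3.1] proved under nondegeneracy assumptions that, as $t\downarrow0$,

$$v(\boldsymbol\xi+t\mathbf h)=v(\boldsymbol\xi)+t\min_{\mathbf x\in\mathcal X^*}\max_{Y\in\mathcal Y^*}\mathbb E[Y\mathbf h^\top\mathbf x]+o(t), \tag{2}$$

where $\mathcal X^*$ and $\mathcal Y^*$ are the sets of primal and dual solutions. The remainder depends on $\mathbf h$, so (2) covers only the first of the three situations.

In finance, the effect of data errors on optimal portfolios has long been recognized, see Best & Grauer [3] and the survey in [10]. Bartl et al. [2] found the first-order worst-case effect over a Wasserstein ball for smooth expected losses. Nendel & Sgarabottolo [15] and Lei et al. [12] treated classes of nonsmooth expected losses. These results concern the worst perturbation of an expectation, whereas the present question concerns all perturbations of (1) at once.

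In the optimization literature, formulas such as (2) go back to Danskin [5] and Gol'shtein [9], see also Milgrom & Segal [14]. The closest general results are those of Bonnans & Shapiro [4, Theorem 4.24] and Meitz & Shapiro [13, §2.1]. They establish directional differentiability in the sense of Hadamard, which gives uniformity over *compact* sets of directions. In Banach space geometry, uniform directional differentiability of a norm is called strong subdifferentiability [7]. Godefroy & Indumathi [8] related it, through iterated faces of the unit ball, to the stability of best approximations from subspaces of finite codimension. Section 2.2 adapts that idea. Differentiability of law-invariant functionals on $\mathcal L^2$ is also studied in optimal transport [1, 17].

This work strengthens (2) in three ways, all under assumptions A1–A3 of §3.1, which are weaker than those in [10].

1. Theorem 3.1 gives a condition on the individual functionals under which (2) is uniform over a given set of directions. The condition is necessary if the conclusion is to hold for all problems and all linear shifts of a functional.
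2. Theorem 3.4 shows that for law-invariant functionals on $\mathcal L^p$, $p<\infty$, uniformity can fail only through perturbations that concentrate on rare events. Compactness is thereby replaced by uniform integrability.
3. Theorem 3.5 finds the exact first-order increase and decrease of $v$ over a ball. It also identifies the coefficient needed to make the robust estimate in [10, Theorem 3.4] uniform in the direction.

Section 2 introduces the condition, Section 3 proves the theorems, Section 4 applies them to regression, portfolio selection, and rounding, and Section 5 sums up. Technical proofs and two counterexamples are in the appendices.

## 2. Convex functionals

### 2.1. Subgradients and variation sets

Let $(\Omega,\mathcal M,\mathbb P)$ be an arbitrary probability space, and let $\mathcal L$ be a Banach space of r.v.'s with norm $\|\cdot\|$, dual norm $\|\cdot\|_*$, and pairing $\langle Y,X\rangle$. The main case is $\mathcal L=\mathcal L^p$, where $\langle Y,X\rangle=\mathbb E[YX]$ for $Y\in\mathcal L^{p'}$ and $1/p+1/p'=1$. For $\mathbf h\in\mathcal L^n$, let $\|\mathbf h\|=(\sum_i\|h_i\|^2)^{1/2}$. Then $\|\mathbf h^\top\mathbf x\|\le\|\mathbf h\|\,|\mathbf x|$, where $|\cdot|$ is the Euclidean norm.

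Let $\mathcal F:\mathcal L\to(-\infty,\infty]$ be convex, with conjugate $\mathcal F^*(Y)=\sup_Z(\langle Y,Z\rangle-\mathcal F(Z))$. It is *law invariant* if its value depends only on the distribution of its argument. Continuity at a point will always include finiteness there.

Suppose that $\mathcal F$ is continuous at $X$. Then $\mathcal F$ is Lipschitz near $X$, the sets

$$\partial_\varepsilon\mathcal F(X)=\{Y\mid \mathcal F(X)+\mathcal F^*(Y)\le\langle Y,X\rangle+\varepsilon\},\qquad\varepsilon\ge0,$$

are nonempty, convex, bounded, and weak\* compact, and the directional derivative $\mathcal F'(X;\cdot)$ is the support function of $\partial\mathcal F(X)=\partial_0\mathcal F(X)$, see [22, §§2.2, 2.4].

A sequence $(Y_\nu)$ is *approximating for $\mathcal F$ at $X$* if $Y_\nu\in\partial_{\varepsilon_\nu}\mathcal F(X)$ with $\varepsilon_\nu\to0$. By the Lipschitz property, this holds whenever $Y_\nu\in\partial\mathcal F(X_\nu)$ and $X_\nu\to X$.

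A *variation set* is a nonempty bounded convex set $\mathcal H\subset\mathcal L$ with $\mathcal H=-\mathcal H$. It defines the seminorm $|Y|_{\mathcal H}=\sup_{g\in\mathcal H}\langle Y,g\rangle$ and the distance $d_{\mathcal H}(Y,K)=\inf_{Y'\in K}|Y-Y'|_{\mathcal H}$. If $K$ is nonempty, convex, and weak\* compact, the minimax theorem [20] gives

$$d_{\mathcal H}(Y,K)=\sup_{g\in\mathcal H}\Big(\langle Y,g\rangle-\max_{Y'\in K}\langle Y',g\rangle\Big). \tag{3}$$

Call $\mathcal F$ *$\mathcal H$-differentiable* at $X$ if

$$\omega(t)=\sup_{g\in\mathcal H}\Big(\frac{\mathcal F(X+tg)-\mathcal F(X)}t-\mathcal F'(X;g)\Big)\to0\quad\text{as }t\downarrow0.$$

The derivative need not be linear. The following criterion is known for norms [7].

**LEMMA 2.1.** *A convex functional $\mathcal F$, continuous at $X$, is $\mathcal H$-differentiable at $X$ if and only if $d_{\mathcal H}(Y_\nu,\partial\mathcal F(X))\to0$ for every approximating sequence at $X$.*

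*Proof.* If $Y\in\partial_\varepsilon\mathcal F(X)$, then $t\langle Y,g\rangle\le\mathcal F(X+tg)-\mathcal F(X)+\varepsilon$. By (3), $d_{\mathcal H}(Y,\partial\mathcal F(X))\le\omega(t)+\varepsilon/t$, which proves necessity. Conversely, let $t_\nu\downarrow0$ and $g_\nu\in\mathcal H$, and for large $\nu$ take $Y_\nu\in\partial\mathcal F(X+t_\nu g_\nu)$. This sequence is approximating, and

$$0\le\frac{\mathcal F(X+t_\nu g_\nu)-\mathcal F(X)}{t_\nu}-\mathcal F'(X;g_\nu)\le\langle Y_\nu,g_\nu\rangle-\mathcal F'(X;g_\nu)\le d_{\mathcal H}(Y_\nu,\partial\mathcal F(X)).\qquad\square$$

### 2.2. Iterated derivatives and regularity

The $\mathcal H$-differentiability of the functionals in (1) does not make (2) uniform, see Example B.1. Their derivatives have to be differentiated as well. As in Nesterov's lexicographic differentiation [16], given $Z_1,\dots,Z_m\in\mathcal L$, let

$$\mathcal F^{(0)}=\mathcal F'(X;\cdot),\qquad\mathcal F^{(i)}=(\mathcal F^{(i-1)})'(Z_i;\cdot),\quad i=1,\dots,m.$$

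Then $\mathcal F^{(i)}$ is the support function of the nonempty weak\* compact convex set $K_i$ defined by

$$K_0=\partial\mathcal F(X),\qquad z_i=\mathcal F^{(i-1)}(Z_i),\qquad K_i=\{Y\in K_{i-1}\mid\langle Y,Z_i\rangle=z_i\}. \tag{4}$$

Moreover, $\partial_\varepsilon\mathcal F^{(i-1)}(Z_i)=\{Y\in K_{i-1}\mid\langle Y,Z_i\rangle\ge z_i-\varepsilon\}$.

**DEFINITION 2.2 (regularity).** *A convex functional $\mathcal F$, continuous at $X$, is $\mathcal H$-regular at $X$ if it is $\mathcal H$-differentiable at $X$ and, for all $m\ge1$ and $Z_1,\dots,Z_m\in\operatorname{span}\mathcal H$, the functional $\mathcal F^{(m-1)}$ is $\mathcal H$-differentiable at $Z_m$.*

Regularity is automatic for compact $\mathcal H$, because the difference quotients converge pointwise and are equi-Lipschitz in $g$. It is preserved under multiplication by a positive constant and addition of a continuous linear functional.

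**PROPOSITION 2.3.** *For a convex $\mathcal F$ continuous at $X$, the following are equivalent. In (b) and (c), $m\ge0$, $Z_1,\dots,Z_m\in\operatorname{span}\mathcal H$, and the approximating sequence $(Y_\nu)$ at $X$ are arbitrary, and $TY=(\langle Y,Z_i\rangle)_{i=1}^m$.*

*(a) $\mathcal F$ is $\mathcal H$-regular at $X$.*

*(b) If $TY_\nu\to(z_1,\dots,z_m)$ with $z_i$ from (4), then $d_{\mathcal H}(Y_\nu,K_m)\to0$.*

*(c) If $TY_\nu\to\mathbf z$ for some $\mathbf z\in\mathbb R^m$, then $K(\mathbf z)=\{Y\in\partial\mathcal F(X)\mid TY=\mathbf z\}$ is nonempty and $d_{\mathcal H}(Y_\nu,K(\mathbf z))\to0$.*

*Proof.* Statement (b) is a case of (c). An approximating sequence for $\mathcal F^{(m-1)}$ at $Z_m$ lies in $K_{m-1}$ and satisfies the hypothesis of (b). Hence (b), including its case $m=0$, implies (a) by Lemma 2.1.

Assume (a), and let $TY_\nu\to\mathbf z$. We construct sets (4) for new directions $W_1,W_2,\ldots\in\operatorname{span}\mathcal H$, together with elements

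$$Y_\nu^i\in K_i,\qquad |Y_\nu-Y^i_\nu|_{\mathcal H}\to0.$$

Since $T$ is continuous for $|\cdot|_{\mathcal H}$, these relations imply $TY_\nu^i\to\mathbf z$ and $\mathbf z\in T(K_i)$. For $i=0$, they follow from Lemma 2.1.

Suppose that $\mathbf z$ is not in the relative interior of $T(K_i)$. Then some linear function $\mathbf a^\top(\cdot)$ is nonconstant on $T(K_i)$ and attains its maximum there at $\mathbf z$. Let $W_{i+1}=\sum_la_lZ_l$. The sequence $(Y^i_\nu)$ is approximating for $\mathcal F^{(i)}$ at $W_{i+1}$, so (a) and Lemma 2.1 provide $Y^{i+1}_\nu\in K_{i+1}$. Also, $\dim T(K_{i+1})<\dim T(K_i)$.

After at most $m$ steps, therefore, $T(K_i)$ contains a closed ball of some radius $\rho>0$ about $\mathbf z$ in its affine hull. Let $d_\nu=|TY_\nu^i-\mathbf z|$. If $d_\nu=0$, then $Y^i_\nu\in K(\mathbf z)$. Otherwise, choose $V_\nu\in K_i$ with $TV_\nu=\mathbf z-\rho(TY^i_\nu-\mathbf z)/d_\nu$. The element $(\rho Y^i_\nu+d_\nu V_\nu)/(\rho+d_\nu)$ belongs to $K(\mathbf z)$, and its norm distance from $Y^i_\nu$ is $O(d_\nu)$. This proves (c). $\square$

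## 3. Uniform envelope theorem

### 3.1. Assumptions and optimality conditions

In (1), let $\boldsymbol\xi\in\mathcal L^n$, and let $\mathcal F_j:\mathcal L\to(-\infty,\infty]$ be convex. All three assumptions concern the unperturbed problem.

(A1) The solution set $\mathcal X^*$ is nonempty and compact.

(A2) Each $\mathcal F_j$ is continuous at $\boldsymbol\xi^\top\mathbf x$ for every $\mathbf x\in\mathcal X^*$.

(A3) Some $\widehat{\mathbf x}\in X_0$ satisfies $\mathcal F_j(\boldsymbol\xi^\top\widehat{\mathbf x})<C_j$ for $j=1,\dots,k$.

Let $\mathcal X^*(\mathbf h)$ be the solution set of (1) with $\boldsymbol\zeta=\boldsymbol\xi+\mathbf h$ in place of $\boldsymbol\xi$. Let $\mathcal Y^*(\mathbf h)$ consist of all $Y=\sum_{j=0}^k\lambda_jY_j$, with $\lambda_0=1$ and $\lambda_j\ge0$, such that for some $\mathbf x\in\mathcal X^*(\mathbf h)$,

$$\begin{gathered}Y_j\in\partial\mathcal F_j(\boldsymbol\zeta^\top\mathbf x)\ \ (j\ge0),\qquad\lambda_j(\mathcal F_j(\boldsymbol\zeta^\top\mathbf x)-C_j)=0\ \ (j\ge1),\\ \langle Y,\boldsymbol\zeta^\top(\mathbf x'-\mathbf x)\rangle\ge0\quad\text{for all }\mathbf x'\in X_0.\end{gathered} \tag{5}$$

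As in [10], let $\mathcal Y^*=\mathcal Y^*(\mathbf 0)$. Appendix A.1 derives the following properties from A1–A3.

(P1) There are $\delta_0,M>0$ such that for $\|\mathbf h\|\le\delta_0$, the set $\mathcal X^*(\mathbf h)$ is nonempty, each of its points admits multipliers (5), and $|\mathbf x|,\lambda_j,\|Y_j\|_*,\|Y\|_*\le M$ in (5). Also, $\sup_{\mathbf x\in\mathcal X^*(\mathbf h)}\operatorname{dist}(\mathbf x,\mathcal X^*)\to0$ as $\mathbf h\to\mathbf 0$.

(P2) If $\|\mathbf h\|,\|\mathbf h'\|\le\delta_0$, $\mathbf x\in\mathcal X^*(\mathbf h)$, and $Y'\in\mathcal Y^*(\mathbf h')$, then

$$v(\boldsymbol\xi+\mathbf h)\ge v(\boldsymbol\xi+\mathbf h')+\langle Y',(\mathbf h-\mathbf h')^\top\mathbf x\rangle.$$

In particular, $v$ is Lipschitz near $\boldsymbol\xi$.

(P3) The set $\mathcal Y^*$ is convex and weak\* compact, and all of it is obtained from (5) with any one $\mathbf x\in\mathcal X^*$.

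Define the first-order term and the remainder by

$$\Phi(\mathbf h)=\min_{\mathbf x\in\mathcal X^*}\max_{Y\in\mathcal Y^*}\langle Y,\mathbf h^\top\mathbf x\rangle,\qquad\Delta(\mathbf h)=v(\boldsymbol\xi+\mathbf h)-v(\boldsymbol\xi)-\Phi(\mathbf h).$$

By the minimax theorem, the minimum and maximum can be interchanged.

### 3.2. Envelope theorem for regular functionals

**THEOREM 3.1.** *Let $\mathcal H$ be a variation set.*

*(a) Under A1–A3, $\Delta(\mathbf h)\ge-o(\|\mathbf h\|)$ as $\|\mathbf h\|\to0$.*

*(b) Suppose, in addition, that $\xi_1,\dots,\xi_n\in\operatorname{span}\mathcal H$ and that each $\mathcal F_j$ is $\mathcal H$-regular at $\boldsymbol\xi^\top\mathbf x$ for every $\mathbf x\in\mathcal X^*$. Then*

$$\lim_{\|\mathbf h\|\to0}\ \sup_{Y\in\mathcal Y^*(\mathbf h)}d_{\mathcal H}(Y,\mathcal Y^*)=0 \tag{6}$$

*and*

$$\lim_{t\downarrow0}\ \sup_{\mathbf h\in\mathcal H^n}\left|\frac{v(\boldsymbol\xi+t\mathbf h)-v(\boldsymbol\xi)}t-\Phi(\mathbf h)\right|=0. \tag{7}$$

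*(c) Conversely, let a convex $\mathcal F$ be continuous but not $\mathcal H$-regular at some $X\in\operatorname{span}\mathcal H$. Then (7) fails for a problem (1) that satisfies A1–A3, has $k=0$ and all $\xi_i\in\operatorname{span}\mathcal H$, has $X$ as an optimal payoff $\boldsymbol\xi^\top\mathbf x$, and has the objective $\mathcal F_0=\mathcal F-\langle\bar Y,\cdot\rangle$ for some $\bar Y\in\partial\mathcal F(X)$.*

*Proof.* (a) For $\mathbf x\in\mathcal X^*(\mathbf h)$, P2 gives

$$v(\boldsymbol\xi+\mathbf h)-v(\boldsymbol\xi)\ge\max_{Y\in\mathcal Y^*}\langle Y,\mathbf h^\top\mathbf x\rangle\ge\Phi(\mathbf h)-M\|\mathbf h\|\operatorname{dist}(\mathbf x,\mathcal X^*).$$

The distance tends to zero by P1.

(b) Let $\mathbf h_\nu\to\mathbf 0$, and let $Y_\nu=\sum_j\lambda_{j\nu}Y_{j\nu}\in\mathcal Y^*(\mathbf h_\nu)$ satisfy (5) at $\mathbf x_\nu$. For (6), it suffices to show that $d_{\mathcal H}(Y_\nu,\mathcal Y^*)\to0$ along a subsequence. Let $TY=(\langle Y,\xi_i\rangle)_{i=1}^n$. By P1, we may assume that

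$$\mathbf x_\nu\to\mathbf x\in\mathcal X^*,\qquad\lambda_{j\nu}\to\lambda_j,\qquad TY_{j\nu}\to\mathbf z_j.$$

Passing to the limit in (5) gives complementary slackness for $\mathbf x$ and the $\lambda_j$, as well as

$$\Big(\sum_j\lambda_j\mathbf z_j\Big)^\top(\mathbf x'-\mathbf x)\ge0\quad\text{for all }\mathbf x'\in X_0. \tag{8}$$

Each sequence $(Y_{j\nu})_\nu$ is approximating for $\mathcal F_j$ at $\boldsymbol\xi^\top\mathbf x$. Proposition 2.3(c) provides $Y'_{j\nu}\in\partial\mathcal F_j(\boldsymbol\xi^\top\mathbf x)$ with $TY'_{j\nu}=\mathbf z_j$ and $|Y_{j\nu}-Y'_{j\nu}|_{\mathcal H}\to0$. By (8), $Y_\nu'=\sum_j\lambda_jY'_{j\nu}$ belongs to $\mathcal Y^*$. Since $|Y_\nu-Y'_\nu|_{\mathcal H}\to0$, (6) follows.

Now let $\bar{\mathbf x}$ attain the minimum in $\Phi(\mathbf h)$, and let $Y_{\mathbf h}\in\mathcal Y^*(\mathbf h)$. By P2, $v(\boldsymbol\xi+\mathbf h)-v(\boldsymbol\xi)\le\langle Y_{\mathbf h},\mathbf h^\top\bar{\mathbf x}\rangle$, so that

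$$\Delta(\mathbf h)\le\langle Y_{\mathbf h}-Y,\mathbf h^\top\bar{\mathbf x}\rangle\quad\text{for every }Y\in\mathcal Y^*. \tag{9}$$

For $\mathbf h\in\mathcal H^n$, this yields $\Delta(t\mathbf h)\le t\sqrt n\,M\,d_{\mathcal H}(Y_{t\mathbf h},\mathcal Y^*)$. Together with (6) and (a), it proves (7).

(c) By Proposition 2.3, there are $Z_1,\dots,Z_m\in\operatorname{span}\mathcal H$, a number $c>0$, and $Y_\nu\in\partial_{\varepsilon_\nu}\mathcal F(X)$ such that

$$\varepsilon_\nu\to0,\qquad\langle Y_\nu,Z_i\rangle\to z_i,\qquad d_{\mathcal H}(Y_\nu,K_m)\ge c.$$

Take $\bar Y\in K_m$, $\boldsymbol\xi=(X,Z_1,\dots,Z_m)$, and $X_0=\{1\}\times[-r,r]^m$, where $r>0$ is so small that $\mathcal F$ is continuous at all $\boldsymbol\xi^\top\mathbf x$ with $\mathbf x\in X_0$. Then A1–A3 hold. The point $(1,0,\dots,0)$ is optimal because $0\in\partial\mathcal F_0(X)$, and P3 gives $\mathcal Y^*=K_m-\bar Y$.

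For $\mathbf h=(g,0,\dots,0)$, we have $\Phi(\mathbf h)=\max_{Y\in K_m}\langle Y-\bar Y,g\rangle$. Since $Y_\nu-\bar Y\in\partial_{\varepsilon_\nu}\mathcal F_0(X)$,

$$\Delta(t\mathbf h)\ge t\Big(\langle Y_\nu,g\rangle-\max_{Y\in K_m}\langle Y,g\rangle\Big)-\varepsilon_\nu-r\sum_i|\langle Y_\nu,Z_i\rangle-z_i|.$$

Take the supremum over $g\in\mathcal H$, use (3), and let $\nu\to\infty$. The result is $\sup_{\mathbf h\in\mathcal H^n}\Delta(t\mathbf h)\ge ct$ for all $t>0$. $\square$

If $\mathcal H$ is the unit ball, (7) says that $\Delta(\mathbf h)=o(\|\mathbf h\|)$. If, in addition, $\mathcal X^*$ and $\mathcal Y^*$ are singletons, $v$ is Fréchet differentiable at $\boldsymbol\xi$. At the other extreme, the smallest variation sets give the result for one direction.

**COROLLARY 3.2.** *Under A1–A3, for every $\mathbf h\in\mathcal L^n$, the function $\phi(t)=v(\boldsymbol\xi+t\mathbf h)$ satisfies $\phi'(0+)=\Phi(\mathbf h)$ and $\phi'(0-)=-\Phi(-\mathbf h)$.*

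*Proof.* Apply Theorem 3.1(b) to the convex hull of $\pm\xi_i$ and $\pm h_i$, $i=1,\dots,n$, which is compact. $\square$

This corollary contains [10, Theorem 3.1]. It needs no positive homogeneity, no finiteness away from the optimal payoffs, and no restriction to $\mathcal L^2$, the three points raised in [10, §3.5]. It is, however, a result of the classical type [4, 9]. The new content of Theorem 3.1 lies in noncompact $\mathcal H$.

### 3.3. Envelope theorem for law-invariant functionals

Let $\mathcal L=\mathcal L^p$, $1\le p\le\infty$. For $p=\infty$, the functionals will be required to have the *Lebesgue property*: they are real valued, and $\mathcal F(X_\nu)\to\mathcal F(X)$ whenever a uniformly bounded sequence $X_\nu$ converges to $X$ in probability.

This property makes $\partial_1\mathcal F(X)$ a uniformly integrable subset of $\mathcal L^1$, cf. [11]. Indeed, for $Y\in\partial_1\mathcal F(X)$ and $s>0$,

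$$s|\langle Y,1_A\rangle|\le1+\max_\pm\mathcal F(X\pm s1_A)-\mathcal F(X),$$

so $\langle Y,1_A\rangle\to0$ uniformly in $Y$ as $\mathbb P[A]\to0$.

**PROPOSITION 3.3.** *Let $\mathcal F$ be convex and law invariant on $\mathcal L^p$, continuous at $X$, and have the Lebesgue property if $p=\infty$.*

*(a) Let $m\ge0$ and $Z_1,\dots,Z_m\in\mathcal L^p$. If $(Y_\nu)$ is approximating at $X$ and $\mathbb E[Y_\nu Z_i]\to z_i$ for the numbers $z_i$ in (4), then there are $Y'_\nu\in K_m$ with $Y_\nu-Y'_\nu\to0$ in probability.*

*(b) $\mathcal F$ is $\mathcal H$-regular at $X$ for every variation set $\mathcal H$ such that*

$$\lim_{\varepsilon\downarrow0}\ \sup\big\{\mathbb E[|Yg|1_A]\ \big|\ Y\in\partial_\varepsilon\mathcal F(X),\ g\in\mathcal H,\ \mathbb P[A]\le\varepsilon\big\}=0. \tag{10}$$

*(c) If $X$ has a continuous distribution, $\partial\mathcal F(X)$ is compact in $\mathcal L^1$.*

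*Proof.* Parts (a) and (c) are proved in Appendix A.2. In (a), choose $\eta_\nu\to0$ such that $A_\nu=\{|Y_\nu-Y'_\nu|>\eta_\nu\}$ has probability at most $\eta_\nu$. Under (10),

$$|Y_\nu-Y'_\nu|_{\mathcal H}\le\eta_\nu\sup_{g\in\mathcal H}\|g\|_1+\sup_{g\in\mathcal H}\mathbb E[(|Y_\nu|+|Y'_\nu|)|g|1_{A_\nu}]\to0.$$

This verifies Proposition 2.3(b) and proves (b). $\square$

**THEOREM 3.4.** *Let $\mathcal F_0,\dots,\mathcal F_k$ be law-invariant convex functionals on $\mathcal L^p$, and let A1–A3 hold.*

*(a) Let $1\le p<\infty$. For every $\varepsilon>0$, there is $\delta>0$ such that all $\mathbf h$ with $\|\mathbf h\|_p\le\delta$ satisfy*

$$-\varepsilon\|\mathbf h\|_p\le\Delta(\mathbf h)\le\varepsilon\|\mathbf h\|_p+2M^2\sup_{\mathbb P[A]\le\varepsilon}\|\mathbf h1_A\|_p. \tag{11}$$

*Consequently, (7) holds for every $\mathcal H$ such that $\{|g|^p\mid g\in\mathcal H\}$ is uniformly integrable, and $\Delta(\mathbf h)=o(\|\mathbf h\|_r)$ as $\|\mathbf h\|_r\to0$ for every $r\in(p,\infty]$.*

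*(b) If $p=\infty$ and the $\mathcal F_j$ have the Lebesgue property, then $\Delta(\mathbf h)=o(\|\mathbf h\|_\infty)$.*

*Moreover, if $\Omega$ is atomless and $p<\infty$, there is a problem of this kind in which (7) fails for every bounded $\mathcal H$ whose $p$th powers are not uniformly integrable.*

*Proof.* (a) The variation set $\mathcal H_0=\{g\mid|g|\le1+|\boldsymbol\xi|\text{ a.s.}\}$ contains all $\xi_i$. By Hölder's inequality, it satisfies (10) for each $\mathcal F_j$ at each optimal payoff. Hence (6) holds for $\mathcal H_0$.

Since $|Y|_{\mathcal H_0}\ge\|Y\|_1$, for all sufficiently small $\mathbf h$ and $Y_{\mathbf h}\in\mathcal Y^*(\mathbf h)$ there is $Y\in\mathcal Y^*$ with $\|Y_{\mathbf h}-Y\|_1\le\varepsilon^2/M$. The event $A=\{|Y_{\mathbf h}-Y|>\varepsilon/M\}$ then has probability at most $\varepsilon$. Splitting the expectation in (9) between $A$ and its complement gives

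$$\Delta(\mathbf h)\le\frac\varepsilon M\|\mathbf h^\top\bar{\mathbf x}\|_1+\|Y_{\mathbf h}-Y\|_{p'}\|\mathbf h^\top\bar{\mathbf x}\,1_A\|_p\le\varepsilon\|\mathbf h\|_p+2M^2\|\mathbf h1_A\|_p.$$

The lower bound in (11) is Theorem 3.1(a). The two consequences follow from the definition of uniform integrability and from $\|\mathbf h1_A\|_p\le\mathbb P[A]^{1/p-1/r}\|\mathbf h\|_r$.

(b) Uniform integrability of $\partial_1\mathcal F_j(X)$ gives (10) for the unit ball, so Theorem 3.1(b) applies.

The last assertion is proved in Example B.2. $\square$

The Lebesgue property cannot be omitted from (b). Let $\mathcal F(X)=-\operatorname{ess\,inf}X$, let $X$ be uniform on $(0,1)$, and let $g_t=-1_{\{X>t/2\}}$ for $0<t<1$. Then $\mathcal F'(X;g_t)=0$, while $\mathcal F(X+tg_t)-\mathcal F(X)=t/2$.

### 3.4. Exact sensitivity to variations of known size

Define

$$\Gamma=\lim_{\delta\downarrow0}\ \sup\{\|Y\|_*\mid Y\in\mathcal Y^*(\mathbf h),\ \|\mathbf h\|\le\delta\}.$$

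**THEOREM 3.5.** *Under A1–A3,*

$$\begin{aligned}\sup_{\|\mathbf h\|\le\delta}v(\boldsymbol\xi+\mathbf h)&=v(\boldsymbol\xi)+\delta\,\Gamma\min_{\mathbf x\in\mathcal X^*}|\mathbf x|+o(\delta),\\ \inf_{\|\mathbf h\|\le\delta}v(\boldsymbol\xi+\mathbf h)&=v(\boldsymbol\xi)-\delta\min_{Y\in\mathcal Y^*}\|Y\|_*\max_{\mathbf x\in\mathcal X^*}|\mathbf x|+o(\delta).\end{aligned} \tag{12}$$

*If the hypothesis of Theorem 3.1(b) holds for the unit ball, then $\Gamma=\sup_{Y\in\mathcal Y^*}\|Y\|_*$.*

*Proof.* Let $\mathbf x^\circ$ be the point of least norm in $\mathcal X^*$. By P2, $v(\boldsymbol\xi+\mathbf h)-v(\boldsymbol\xi)\le\|Y_{\mathbf h}\|_*\|\mathbf h\||\mathbf x^\circ|$, which gives "$\le$" in the first line. If $\mathbf x^\circ=\mathbf 0$, the reverse inequality follows by taking $\mathbf h=\mathbf 0$.

Otherwise, $\mathbf u=\mathbf x^\circ/|\mathbf x^\circ|$ satisfies $\mathbf u^\top\mathbf x\ge|\mathbf x^\circ|$ on $\mathcal X^*$. Choose $\mathbf h'$, $Y'\in\mathcal Y^*(\mathbf h')$, and $g$ with $\|\mathbf h'\|\le\delta^2$, $\|g\|\le1$, and $\langle Y',g\rangle\ge\max\{\Gamma-\delta,0\}$. For $\mathbf h=\delta g\mathbf u$ and $\mathbf x\in\mathcal X^*(\mathbf h)$, P2 and P1 yield

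$$v(\boldsymbol\xi+\mathbf h)\ge v(\boldsymbol\xi)+\delta\langle Y',g\rangle\mathbf u^\top\mathbf x-O(\delta^2)\ge v(\boldsymbol\xi)+\delta\,\Gamma|\mathbf x^\circ|-o(\delta).$$

Let $\gamma=\min_{Y\in\mathcal Y^*}\|Y\|_*$. Applying P2 to an element of $\mathcal Y^*$ of norm $\gamma$ and using P1 gives "$\ge$" in the second line. Conversely, by (3), for each $\varepsilon>0$ there is $g$ with $\|g\|\le1$ and $\max_{Y\in\mathcal Y^*}\langle Y,g\rangle\le\varepsilon-\gamma$. Let $\mathbf x^\bullet$ have the largest norm in $\mathcal X^*$, and let $\mathbf u$ be a unit vector with $\mathbf u^\top\mathbf x^\bullet=|\mathbf x^\bullet|$. Then $\Phi(g\mathbf u)\le(\varepsilon-\gamma)|\mathbf x^\bullet|$, and Corollary 3.2 gives "$\le$".

The last assertion follows from (6). $\square$

The upper estimate in [10, Theorem 3.4] has the largest norm over $\mathcal Y^*$ in place of $\Gamma$, and its proof treats the direction as fixed. For functionals that are regular with respect to the unit ball, (12) shows that both estimates of that theorem are uniform and exact. In general, $\Gamma$ can be strictly larger, even for a law-invariant error measure (Example B.2).

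## 4. Applications with error, deviation, and risk measures

### 4.1. Regularity of the standard measures

Let $q_X$ be the quantile function of $X$, let $[X]_\pm=\max\{\pm X,0\}$, and let $\mathcal E_{a,b,p}(X)=\|a[X]_++b[X]_-\|_p$.

**PROPOSITION 4.1.** *Let $1<p<\infty$, and let $\mathcal H$ be the unit ball of $\mathcal L^p$. The following functionals are $\mathcal H$-regular everywhere on $\mathcal L^p$:*

*(a) restrictions of law-invariant convex functionals that are continuous on $\mathcal L^r$ for some $r\in[1,p)$;*

*(b) $\mathcal R(X)=-\int_0^1q_X(s)\varphi(s)\,ds$, where $\varphi\in\mathcal L^{p'}(0,1)$ is nonnegative and nonincreasing;*

*(c) $\mathcal E_{a,b,p}(X)$ with $a,b>0$, and $\mathcal E_{a,b,p}(X-\mathbb E[X])$ with $a,b\ge0$ and $a+b>0$.*

*Proof.* In (a), $\partial_1\mathcal F(X)$ is bounded in $\mathcal L^{r'}$, and $\|g1_A\|_r\le\mathbb P[A]^{1/r-1/p}$ for $g\in\mathcal H$. This gives (10).

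In (b), positive homogeneity implies that every $Y\in\partial_1\mathcal R(X)$ satisfies $\mathbb E[YZ]\le\mathcal R(Z)$ for all $Z$. Taking $Z=|g|1_A\operatorname{sign}Y$ and using monotonicity,

$$\mathbb E[|Yg|1_A]\le\mathcal R(-|g|1_A)\le\|\varphi1_{(0,\mathbb P[A])}\|_{p'},$$

which again gives (10).

In (c), the $p$th power of the functional $\mathcal F$ is Fréchet differentiable on $\mathcal L^p$. Hence $\mathcal F$ is Fréchet differentiable wherever it is positive. It vanishes only at $X=0$ in the first case and at constants in the second, and there $\mathcal F(X+tg)=t\mathcal F(g)$. Thus $\mathcal F$ is $\mathcal H$-differentiable everywhere, and every iterated derivative is either linear or $\mathcal F$ itself. $\square$

For $p=2$, part (a) covers mean absolute deviation, the Koenker–Bassett error, conditional value-at-risk (CVaR), and CVaR deviation. Part (b) covers mixed CVaR with a square-integrable spectrum, and part (c) covers standard deviation and the semideviations. Subtracting $\mathbb E[X]$ from a deviation or error measure gives the associated risk or regret measure and preserves regularity. Any problem (1) built from these functionals and satisfying A1–A3 therefore has $\Delta(\mathbf h)=o(\|\mathbf h\|_2)$.

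### 4.2. Regression and portfolio selection

**EXAMPLE 4.1 (quantile regression).** *Let $\alpha\in(0,1)$ and $\mathcal D(X)=\mathbb E[X]-\alpha^{-1}\int_0^\alpha q_X(s)\,ds$. Let $\eta,\xi_1,\dots,\xi_n\in\mathcal L^2$, with $1,\xi_1,\dots,\xi_n$ linearly independent. Let $v$ and $\mathcal C^*$ be the value and solution set of $\min_{\mathbf c}\mathcal D(\eta-\boldsymbol\xi^\top\mathbf c)$, and let*

$$\mathcal Y^*=\{Y\mid1-\alpha^{-1}\le Y\le1,\ \mathbb E[Y]=0,\ \mathbb E[Y\boldsymbol\xi]=\mathbf 0,\ \mathbb E[Y\eta]=v\}.$$

*Uniformly over $\|(h_0,\mathbf h)\|_2\le\delta$, the value for the data $(\eta+h_0,\boldsymbol\xi+\mathbf h)$ is*

$$v+\min_{\mathbf c\in\mathcal C^*}\max_{Y\in\mathcal Y^*}\mathbb E[Y(h_0-\mathbf h^\top\mathbf c)]+o(\delta).$$

*If $\Omega$ is atomless, the largest increase is $\delta\sqrt{\alpha^{-1}-1}\,\min_{\mathbf c\in\mathcal C^*}\sqrt{1+|\mathbf c|^2}+o(\delta)$.*

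*Detail.* Use (1) with parameters $(\eta,-\boldsymbol\xi)$ and $X_0=\{1\}\times\mathbb R^n$. Linear independence makes the objective coercive, so A1 holds. The bounds on $Y$ and $\mathbb E[Y]=0$ imply $\mathbb E[Y^2]\le\alpha^{-1}-1$, with equality if $Y$ takes only the two extreme values. On an atomless space, Lyapunov's convexity theorem provides such a $Y\in\mathcal Y^*$. Now apply Theorems 3.1 and 3.5. $\square$

**EXAMPLE 4.2 (mean-deviation portfolio).** *Let $\boldsymbol\xi\in(\mathcal L^2)^n$ be the vector of excess returns, with $\mathbb E[\boldsymbol\xi]\ne\mathbf 0$ and $1,\xi_1,\dots,\xi_n$ linearly independent. Let $\mathcal D$ be a continuous law-invariant deviation measure on $\mathcal L^2$, so that it is sublinear, zero on constants, and positive elsewhere. For*

$$v(\boldsymbol\xi)=\min\{\mathcal D(\boldsymbol\xi^\top\mathbf x)\mid\mathbb E[\boldsymbol\xi^\top\mathbf x]\ge1\},$$

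*the remainder $\Delta(\mathbf h)$ is $o(\|\mathbf h\|_r)$ for every $r>2$. If $\mathcal D$ is covered by Proposition 4.1, it is $o(\|\mathbf h\|_2)$.*

*Detail.* Coercivity gives A1, $\mathbb E[\boldsymbol\xi]\ne\mathbf 0$ gives A3, and the constraint functional $-\mathbb E$ is linear and law invariant. Apply Theorems 3.4 and 3.1. $\square$

### 4.3. Rounding of the data

**EXAMPLE 4.3.** *Under the assumptions of Theorem 3.4(a), let $\boldsymbol\xi$ have a density on $\mathbb R^n$. Let $\boldsymbol\xi_t$ be obtained by rounding each coordinate to a nearest multiple of $t$. Then $v(\boldsymbol\xi_t)=v(\boldsymbol\xi)+o(t)$.*

*Detail.* Write $\boldsymbol\xi_t=\boldsymbol\xi+t\mathbf h_t$. Then $h_{t,i}=\theta(\xi_i/t)$ for a bounded periodic function $\theta$ with mean zero. By Theorem 3.4(a), it is enough to show that $\Phi(\mathbf h_t)\to0$. This is trivial if $\mathcal X^*=\{\mathbf 0\}$.

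Otherwise, some optimal payoff has a continuous distribution. By Proposition 3.3(c), P1, and P3, the set $\mathcal Y^*$ is relatively compact in $\mathcal L^1$. For $Y\in\mathcal L^1$, the signed measure $\mathbb E[Y1_{\{\xi_i\in\cdot\}}]$ has an integrable density. The Riemann–Lebesgue lemma for periodic functions therefore gives $\mathbb E[Yh_{t,i}]\to0$. Since the $h_{t,i}$ are uniformly bounded, this convergence is uniform on $\mathcal Y^*$. $\square$

## 5. Conclusions

Under A1–A3, the envelope formula is uniform over a set of perturbations as soon as the iterated directional derivatives of the functionals are uniform over that set. This condition is necessary in the sense of Theorem 3.1(c). For law-invariant functionals on $\mathcal L^p$, $p<\infty$, concentration of the perturbation on rare events is the only obstacle, as (11) shows. For the measures in §4.1, this obstacle is absent, and the formula holds uniformly over balls even when solutions are not unique and returns have atoms. The proofs use the finite dimension of the decision vector, and they give no rate for the remainder.

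## Appendix A. Technical details of the proofs

### A.1. Properties P1–P3

Suppose that (5) holds. For any $\boldsymbol\zeta'\in\mathcal L^n$ and $\mathbf x'\in X_0$, the subgradient inequalities give

$$\begin{aligned}\mathcal F_0(\boldsymbol\zeta'^\top\mathbf x')+\sum_{j\ge1}\lambda_j(\mathcal F_j(\boldsymbol\zeta'^\top\mathbf x')-C_j)&\ge\mathcal F_0(\boldsymbol\zeta^\top\mathbf x)+\langle Y,\boldsymbol\zeta'^\top\mathbf x'-\boldsymbol\zeta^\top\mathbf x\rangle\\&\ge\mathcal F_0(\boldsymbol\zeta^\top\mathbf x)+\langle Y,(\boldsymbol\zeta'-\boldsymbol\zeta)^\top\mathbf x'\rangle.\end{aligned} \tag{13}$$

Taking $\mathbf x'$ optimal for $\boldsymbol\zeta'$ proves the inequality in P2.

By A1 and A2, all $\mathcal F_j$ are Lipschitz, with a common constant $L$, on a bounded open convex neighborhood $\mathcal U$ of $\{\boldsymbol\xi^\top\mathbf x\mid\mathbf x\in\mathcal X^*\}$. Choose $\rho>0$ such that the compact convex set

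$$B=\{\mathbf x\in X_0\mid\operatorname{dist}(\mathbf x,\mathcal X^*)\le\rho\}$$

satisfies $(\boldsymbol\xi+\mathbf h)^\top B\subset\mathcal U$ for all small $\mathbf h$. Moving $\widehat{\mathbf x}$ towards a point of $\mathcal X^*$, we may assume that $\widehat{\mathbf x}\in B$. There is then $s>0$ such that $\mathcal F_j((\boldsymbol\xi+\mathbf h)^\top\widehat{\mathbf x})\le C_j-s$ for $j\ge1$ and all small $\mathbf h$.

Consider the perturbed problem with $B$ in place of $X_0$. It has a solution by compactness. By the Kuhn–Tucker theorem [18, §28] and the subdifferential chain rule [22, §2.8], every solution satisfies (5) with $B$ in place of $X_0$. For any such multipliers, $\|Y_j\|_*\le L$. Moreover, (13) with $\boldsymbol\zeta'=\boldsymbol\zeta$ and $\mathbf x'=\widehat{\mathbf x}$ gives $s\sum_{j\ge1}\lambda_j\le L\operatorname{diam}\mathcal U$.

Next, (13) with $\boldsymbol\zeta'=\boldsymbol\xi$ and $\mathbf x'\in\mathcal X^*$ shows that the restricted optimal value is at most $v(\boldsymbol\xi)+O(\|\mathbf h\|)$. Hence every cluster point of restricted solutions, as $\mathbf h\to\mathbf 0$, lies in $\mathcal X^*$. For small $\mathbf h$, all restricted solutions are therefore at distance less than $\rho$ from $\mathcal X^*$, and by convexity they solve the unrestricted problem.

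There is no solution outside $B$. Otherwise, the segment joining it to a restricted solution would contain a restricted solution at distance exactly $\rho$. Finally, $B$ and $X_0$ coincide near each solution, so the two versions of (5) agree. This proves P1.

For P3, take $\boldsymbol\zeta=\boldsymbol\zeta'=\boldsymbol\xi$ and $\mathbf x,\mathbf x'\in\mathcal X^*$ in (13). All inequalities are then equalities. Thus complementary slackness holds at $\mathbf x'$, $\langle Y,\boldsymbol\xi^\top(\mathbf x'-\mathbf x)\rangle=0$, and $Y_j\in\partial\mathcal F_j(\boldsymbol\xi^\top\mathbf x')$ whenever $\lambda_j>0$. The remaining $Y_j$ can be replaced without changing $Y$, so $Y$ satisfies (5) at $\mathbf x'$. For fixed $\mathbf x$, the set of such $Y$ is convex and weak\* compact, because the subdifferentials are so and the $\lambda_j$ are bounded. $\square$

### A.2. Proof of Proposition 3.3(a) and (c)

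Step 3 below is an exchange argument of the kind that underlies the Hardy–Littlewood inequality. Step 4 adapts the usual stability argument for optimal transport maps [21, Chapter 5].

Split $\Omega$ into the union $\Omega_a$ of its at most countably many atoms and an atomless part $\Omega_c$. Let $\mathbb P_c$ be the conditional probability on $\Omega_c$. If $\mathbb P[\Omega_c]=0$, all constructions on $\Omega_c$ are omitted. For random vectors, write $V\simeq V'$ if $V=V'$ a.s. on $\Omega_a$ and their laws under $\mathbb P_c$ coincide. In that case, their laws under $\mathbb P$ coincide too.

Two standard facts about an atomless event of positive probability are used [6, Appendix A.3]. It supports a conditionally uniform r.v., and hence a random vector with any prescribed conditional law. Also, on such an event every r.v. equals its conditional quantile function evaluated at some conditionally uniform r.v.

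*Step 1: invariance.* Let $\widetilde V\simeq V$, let $U$ be a random vector, and let $\eta>0$. Then there are $V',U'$ with

$$(V',U')\simeq(\widetilde V,U),\qquad|V'-V|\le\eta\ \text{ a.s.} \tag{14}$$

To construct them, partition the range space of $V$ into countably many Borel cells $Q$ of diameter at most $\eta$. On $\Omega_c\cap\{V\in Q\}$, give $(V',U')$ the conditional law of $(\widetilde V,U)$ on $\Omega_c\cap\{\widetilde V\in Q\}$. On $\Omega_a$, keep $(\widetilde V,U)$.

If $\widetilde Y\simeq Y$ in $\mathcal L^{p'}$ and $Z\in\mathcal L^p$, then (14) and law invariance give $\mathbb E[\widetilde YZ]-\mathcal F(Z)\le\mathcal F^*(Y)+\eta\|Z\|_1$. By symmetry, $\mathcal F^*(\widetilde Y)=\mathcal F^*(Y)$. Similarly, if $\widetilde X\simeq X$, then (14) transfers an upper bound for $\mathcal F$ on a ball about $X$ to the ball of half the radius about $\widetilde X$. Hence $\mathcal F$ is continuous at $\widetilde X$.

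Let $W=(W_0,\dots,W_m)=(X,Z_1,\dots,Z_m)$. The numbers $z_i$ in (4) are determined by the function $\mathbf x\mapsto\mathcal F(W^\top\mathbf x)$, so they are the same for every $\widetilde W\simeq W$. The sets (4) for $\widetilde W$ are therefore

$$K_i(\widetilde W)=\{Y\in\mathcal L^{p'}\mid\mathcal F(X)+\mathcal F^*(Y)\le\mathbb E[Y\widetilde W_0],\ \ \mathbb E[Y\widetilde W_l]=z_l,\ 1\le l\le i\}.$$

Consequently,

$$(W,Y)\simeq(\widetilde W,\widetilde Y)\ \text{ and }\ \widetilde Y\in K_m(\widetilde W)\quad\Longrightarrow\quad Y\in K_m(W). \tag{15}$$

*Step 2: passage to a limit.* Convergence in probability is metrizable, so it suffices to prove (a) along a subsequence of any given subsequence. We may assume that $Y_\nu\in\partial_1\mathcal F(X)$. By boundedness in $\mathcal L^1$, we may also assume that $Y_\nu$ converges on every atom and that the laws of $(W,Y_\nu)$ under $\mathbb P_c$ converge weakly.

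Skorokhod's representation theorem, applied on $\Omega_c$, gives $(\widetilde W^\nu,\widetilde Y_\nu)\simeq(W,Y_\nu)$ converging a.s. to some $(\widetilde W,\widetilde Y)$. Here $\widetilde W\simeq W$ and $\widetilde Y\in\mathcal L^{p'}$.

For each $Z\in\mathcal L^p$, the sequences $(Y_\nu Z)$ and $(\widetilde Y_\nu Z)$ are uniformly integrable. This follows from Hölder's inequality if $p<\infty$, and from uniform integrability of $\partial_1\mathcal F(X)$ if $p=\infty$. Since $\widetilde Y_\nu\widetilde W^\nu_i$ has the law of $Y_\nu W_i$, we obtain

$$\mathbb E[\widetilde Y\widetilde W_i]=\lim_\nu\mathbb E[Y_\nu W_i],\qquad\mathbb E[\widetilde YZ]=\lim_\nu\mathbb E[\widetilde Y_\nu Z].$$

The second relation and Step 1 imply $\mathcal F^*(\widetilde Y)\le\liminf_\nu\mathcal F^*(Y_\nu)$. Therefore $\widetilde Y\in K_m(\widetilde W)$.

*Step 3: structure of the limit.* Under $\mathbb P_c$, let $\mu$ be the law of $\widetilde W$, and let $\pi_w$ be a regular conditional law of $\widetilde Y$ given $\widetilde W=w$. For rational $a$, let

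$$S_a=\{w\mid0<\pi_w((a,\infty))<1\}.$$

We claim that the restriction of $\mu$ to $S_a$ is carried by at most one point.

If not, let $i$ be the smallest index such that the coordinate $w_i$ is not $\mu$-a.e. constant on $S_a$. For some $b$, both events

$$\Omega_c\cap\{\widetilde W\in S_a,\ \widetilde W_i\le b,\ \widetilde Y>a\},\qquad\Omega_c\cap\{\widetilde W\in S_a,\ \widetilde W_i>b,\ \widetilde Y\le a\}$$

have positive probability. Choose subevents $A$ and $B$ of them, respectively, with equal positive probabilities. Let $\widehat Y=\widetilde Y$ outside $A\cup B$. On $A$, give $\widehat Y$ the conditional law of $\widetilde Y$ on $B$, and vice versa. Then $\widehat Y\simeq\widetilde Y$, so $\mathcal F^*(\widehat Y)=\mathcal F^*(\widetilde Y)$.

The difference $G=\widehat Y-\widetilde Y$ has mean zero, is negative on $A$, and is positive on $B$. For $l<i$, the r.v. $\widetilde W_l$ is constant on $A\cup B$. Hence

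$$\mathbb E[G\widetilde W_l]=0\quad(l<i),\qquad\mathbb E[G\widetilde W_i]=\mathbb E[G(\widetilde W_i-b)]>0.$$

If $i=0$, this contradicts the inequality $\mathbb E[\widehat Y\widetilde W_0]\le\mathcal F(\widetilde W_0)+\mathcal F^*(\widehat Y)$. If $i\ge1$, then $\widehat Y\in K_{i-1}(\widetilde W)$ and $\mathbb E[\widehat Y\widetilde W_i]>z_i$, which contradicts (4). The claim is proved.

Let $N$ be the at most countable set of atoms of $\mu$. By the claim, $\mu$-a.e. $w\notin N$ lies outside all the $S_a$. For such $w$, the law $\pi_w$ is a point mass at $f(w)$, where $f$ is a Borel function.

*Step 4: construction of $Y'_\nu$.* Let $Y'_\nu=\widetilde Y$ on $\Omega_a$, and let $Y'_\nu=f(W)$ on $\Omega_c\cap\{W\notin N\}$. For $w\in N$, write $Y_\nu=q_{\nu,w}(U_{\nu,w})$ on $\Omega_c\cap\{W=w\}$, where $q_{\nu,w}$ is the conditional quantile function and $U_{\nu,w}$ is conditionally uniform. On that event, let $Y'_\nu=q_w(U_{\nu,w})$, where $q_w$ is the quantile function of $\pi_w$. Then $(W,Y'_\nu)\simeq(\widetilde W,\widetilde Y)$, and $Y'_\nu\in K_m(W)$ by (15).

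Under $\mathbb P_c$, all $\widetilde W^\nu$ have the law $\mu$. Lusin's theorem therefore shows that $\psi(\widetilde W^\nu)\to\psi(\widetilde W)$ in $\mathbb P_c$-probability for every real Borel function $\psi$. Taking $\psi=f$ and $\psi=1_N$ gives

$$1_{\{\widetilde W^\nu\notin N\}}\big(\widetilde Y_\nu-f(\widetilde W^\nu)\big)\to0$$

in $\mathbb P_c$-probability. By equality of laws, $Y_\nu-Y'_\nu\to0$ in probability on $\Omega_c\cap\{W\notin N\}$.

Taking $\psi=1_{\{w\}}$ with $w\in N$ shows that the conditional law of $Y_\nu$ on $\Omega_c\cap\{W=w\}$ converges weakly to $\pi_w$. Thus $q_{\nu,w}\to q_w$ a.e. on $(0,1)$, and $Y_\nu-Y'_\nu\to0$ in probability on that event. On $\Omega_a$, the convergence is pointwise. These countably many events partition $\Omega$, which proves (a).

For (c), apply the construction with $m=0$ to any sequence in $\partial\mathcal F(X)$. Now $\Omega_a$ is null and $N$ is empty, so a subsequence converges in probability to the single element $f(X)\in\partial\mathcal F(X)$. By uniform integrability, it converges in $\mathcal L^1$. $\square$

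## Appendix B. Two counterexamples

The first example shows that the iterated derivatives in Definition 2.2 are needed.

**EXAMPLE B.1.** *Let $U,V,e_1,e_2,\dots$ be orthonormal in $\mathcal L^2$, and write $a=\mathbb E[XU]$, $b=\mathbb E[XV]$, and $u_\nu=\mathbb E[Xe_\nu]$. Let $\mathcal F=\max\{G,S\}$, where*

$$G(X)=\sqrt{a^2+b^2}-b,\qquad S(X)=\sup_\nu\,(|u_\nu|-a/\nu).$$

*For the unit ball $\mathcal H$, the continuous sublinear functional $\mathcal F$ is $\mathcal H$-differentiable everywhere. Nevertheless, (7) fails for $\mathcal F_0=\mathcal F$, $k=0$, $\boldsymbol\xi=(V,U)$, and $X_0=\{1\}\times[-1,1]$.*

*Detail.* The terms defining $S$ are equi-Lipschitz and tend to zero at each $X$. If $\mathcal F(X)>0$, then near $X$ the functional depends on only finitely many coordinates, so it is $\mathcal H$-differentiable there. If $\mathcal F(X)=0$, then $a=0$ and all $u_\nu=0$. In that case,

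$$\mathcal F(X+tg)/t=\max\{G(X+tg)/t,\ S(g)\},$$

which converges uniformly on $\mathcal H$ because $G$ depends on two coordinates.

In the stated problem, $v(\boldsymbol\xi)=0$. Let $\mathbf h_\nu=(e_\nu,0)$. For $0<t\le1/\nu$, the choice $\mathbf x=(1,\nu t)$ gives $0\le v(\boldsymbol\xi+t\mathbf h_\nu)\le\nu^2t^2/2$, so $\Phi(\mathbf h_\nu)=0$ by Corollary 3.2. On the other hand, $v(\boldsymbol\xi+t\mathbf h_\nu)\ge t-1/\nu$ for all $t>0$. Hence $\sup_\nu\Delta(t\mathbf h_\nu)\ge t$. $\square$

The second example shows that the last term in (11) is needed.

**EXAMPLE B.2.** *Let $\Omega$ be atomless, let $1\le p<\infty$, and let*

$$\mathcal E(X)=\sup_{A\in\mathcal M}\Big\{\tfrac12\|X1_A\|_p+\big(1-\mathbb P[A]^{1/p}\big)\mathbb E|X|\Big\}.$$

*Consider (1) with $n=1$, $k=0$, $X_0=\{1\}$, $\mathcal F_0=\mathcal E$, and $\xi=\pm1$ with equal probabilities. Then $\mathcal E$ is a continuous law-invariant error measure, $\mathcal Y^*=\{\xi\}$, and (7) fails for every bounded $\mathcal H$ whose $p$th powers are not uniformly integrable. For $p=2$, moreover, $\Gamma\ge\sqrt5/2>1=\|\xi\|_2$.*

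*Detail.* The functional $\mathcal E$ is a norm with $\frac12\|X\|_p\le\mathcal E(X)\le\frac32\|X\|_p$. It is law invariant because $\sup_{\mathbb P[A]=s}\|X1_A\|_p^p=\int_{1-s}^1q_{|X|}(u)^p\,du$.

Write $a=\mathbb P[A]^{1/p}$. Then $\mathcal E(\xi)=\sup_A(1-a/2)=1$. For fixed $g$ and small $t>0$, we have $\mathbb E|\xi+tg|\ge3/4$, and so

$$0\le\mathcal E(\xi+tg)-\mathbb E|\xi+tg|\le\sup_A\big\{\tfrac t2\|g1_A\|_p-\tfrac a4\big\}.$$

The expression in braces is positive only if $a\le2t\|g\|_p$, so the supremum is $o(t)$. Thus $\mathcal E'(\xi;g)=\mathbb E[\xi g]$ and $\mathcal Y^*=\{\xi\}$.

For all $t>0$, $g$, and $A$,

$$\mathcal E(\xi+tg)\ge\tfrac12\big(t\|g1_A\|_p-a\big)+(1-a)\big(1+t\,\mathbb E[\xi g]\big). \tag{16}$$

If uniform integrability fails, there are $g_\nu\in\mathcal H$ and events $A_\nu$ with $\mathbb P[A_\nu]\to0$ and $\|g_\nu1_{A_\nu}\|_p\ge c>0$. Then (16) gives $\sup_\nu\Delta(tg_\nu)\ge ct/2$ for every $t>0$.

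For $p=2$, take events with $0<\mathbb P[A_\nu]\to0$, and let

$$g_\nu=\frac{\xi}{\sqrt5}\Big(2\cdot1_{\Omega\setminus A_\nu}+\mathbb P[A_\nu]^{-1/2}1_{A_\nu}\Big).$$

Then $\|g_\nu\|_2\le1$, and (16) gives $\liminf_\nu\mathcal E(\xi+tg_\nu)\ge1+t\sqrt5/2$. By (12), $\Gamma\ge\sqrt5/2$. $\square$

## References

[1] A. Alfonsi and B. Jourdain, *Squared quadratic Wasserstein distance: optimal couplings and Lions differentiability*, ESAIM Probab. Stat., 24 (2020), pp. 703–717.

[2] D. Bartl, S. Drapeau, J. Obłój, and J. Wiesel, *Sensitivity analysis of Wasserstein distributionally robust optimization problems*, Proc. R. Soc. A, 477 (2021), 20210176.

[3] M. J. Best and R. R. Grauer, *On the sensitivity of mean-variance-efficient portfolios to changes in asset means: some analytical and computational results*, Rev. Financ. Stud., 4 (1991), pp. 315–342.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

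[5] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*, Springer, New York, 1967.

[6] H. Föllmer and A. Schied, *Stochastic Finance*, 3rd ed., de Gruyter, Berlin, 2011.

[7] C. Franchetti and R. Payá, *Banach spaces with strongly subdifferentiable norm*, Boll. Un. Mat. Ital. B (7), 7 (1993), pp. 45–70.

[8] G. Godefroy and V. Indumathi, *Strong proximinality and polyhedral spaces*, Rev. Mat. Complut., 14 (2001), pp. 105–125.

[9] E. G. Gol'shtein, *Theory of Convex Programming*, Transl. Math. Monogr. 36, AMS, Providence, RI, 1972.

[10] B. Grechuk and M. Zabarankin, *Sensitivity analysis in applications with deviation, risk, regret, and error measures*, SIAM J. Optim., 27 (2017), pp. 2481–2507.

[11] E. Jouini, W. Schachermayer, and N. Touzi, *Law invariant risk measures have the Fatou property*, Adv. Math. Econ., 9 (2006), pp. 49–71.

[12] H. Lei, Q. Shu, and H. Sun, *Joint first-order sensitivity analysis of two-stage Wasserstein distributionally robust optimization with conic recourse*, arXiv:2612.38542, 2026.

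[13] M. Meitz and A. Shapiro, *Minimax asymptotics*, arXiv:2504.11269, 2025.

[14] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica, 70 (2002), pp. 583–601.

[15] M. Nendel and A. Sgarabottolo, *A parametric approach to the estimation of convex risk functionals based on Wasserstein distance*, arXiv:2210.14340, 2022.

[16] Yu. Nesterov, *Lexicographic differentiation of nonsmooth functions*, Math. Program., 104 (2005), pp. 669–700.

[17] A. Pinzi and G. Savaré, *Totally convex functions, $L^2$-optimal transport for laws of random measures, and solution to the Monge problem*, arXiv:2509.01768, 2025.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[19] R. T. Rockafellar and S. Uryasev, *The fundamental risk quadrangle in risk management, optimization and statistical estimation*, Surv. Oper. Res. Manag. Sci., 18 (2013), pp. 33–53.

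[20] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[21] C. Villani, *Optimal Transport: Old and New*, Springer, Berlin, 2009.

[22] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
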